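\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\U}{\mathsf{U}}
\newcommand{\X}{\mathsf{X}}

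\begin{document}

\title{The effective sample size of an Euler trajectory\\ under optimal variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a stationary expectation can be estimated by arbitrary post-processing of one trajectory of the Euler scheme, jointly in the number of steps $n$ and the step size $\gamma$. Let $T=n\gamma$. For a drift and an integrand of smoothness $s\ge0$ in dimension $d\ge3$, the minimax mean squared error is of order $N^{-1-2s/d}+T^{-2}$, where $N=\min\{n,T^{d/(d-2)}\}$. The first term is sharp up to constants and the second up to logarithms. Thus the effective sample size is $N$, whereas for the ergodic average it is $T$. When $d>2s+4$ and $\gamma\ge n^{-2/d}$, the trajectory is as informative as $n$ optimally chosen evaluations, and slow mixing costs only a constant factor. The rate is attained by a martingale control variate learned from the trajectory. No convexity, reversibility or knowledge of the invariant density is required.
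\end{abstract}

\section{Introduction}\label{sec:intro}

Expectations under the invariant law $\pi$ of a Markov chain are usually computed by averaging along a trajectory. For a discretized diffusion with step size $\gamma$, the chain needs about $1/\gamma$ steps to forget its position. The average of $n$ successive values of $f$ therefore has a mean squared error of order $1/T$, where $T=n\gamma$, and one says that the effective sample size is $T$. Variance reduction tries to extract more from the same simulation. How much more can be extracted?

For independent samples from a known law the answer is classical. With $n$ values of an $s$-smooth function of $d$ variables, the best possible mean squared error is of order $n^{-1-2s/d}$, even if the points are chosen adaptively \citep{bakhvalov}. Control variates fitted to the sample give rates of this kind; see \citet{leluc} and \citet{blanchet}. When $\nabla\log\pi$ is available, Stein control functionals also converge faster than plain Monte Carlo \citep{oates17,oates19}.

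For a Markov chain the ideal control variate comes from the Poisson equation. Approximate solutions were used by \citet{hg}, \citet{dk}, \citet{mv} and \citet{brosse}. Bounds for control variates learned from the chain were proved by \citet{esvm} and \citet{neural}. \citet{adp} estimate Lebesgue integrals from a Markovian design faster than $n^{-1/2}$, and leave a gap to Bakhvalov's bound. These learning bounds concern a fixed kernel, so they do not identify the price of slow mixing.

Our starting point is the work of \citet{bms}. They expand the error of the ergodic average into martingales driven by Hermite polynomials of the noise, which requires no knowledge of $\pi$. For the Euler scheme with a strongly monotone drift, they show that removing the terms of order at most $K$ leaves a variance $O(\gamma^{K-2}/n)$. This bound is for the exact coefficients of the expansion. The error made in learning them is left open, and so is the accuracy that a learned control variate can reach.

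We answer this question for all estimators at once. For smoothness $s\ge0$ and dimension $d\ge3$, we prove that the minimax mean squared error is of order
\begin{equation}\label{eq:rate}
N^{-1-2s/d}+T^{-2},\qquad N=\min\bigl\{n,\;T^{d/(d-2)}\bigr\},
\end{equation}
uniformly in $\gamma$, with logarithmic factors only in the term $T^{-2}$. There are three regimes. The error is limited by the number of evaluations, by the size of the holes left by a diffusive path, or by the mass of the tails that the path never reaches. The case $s=0$ covers all bounded measurable integrands. For these, when $d\ge5$ and $\gamma\ge n^{-2/d}$, the error is $O(1/n)$ with a constant independent of $\gamma$. Under the mixed smoothness assumptions of \citet{bms}, we show that the minimax error is $T^{-2}$ up to logarithms, for every $K\ge1$ and every $d\ge1$.

The exponent $d-2$ is familiar in the statistics of diffusions \citep{dr}. In particular, $T^{-1/(d-2)}$ is the Wasserstein rate of the occupation measure on a compact manifold of dimension $d\ge5$ \citep{wz}; see \citet{divol} for the corresponding minimax theory. In those works only the path is observed, and no rate is faster than $T^{-1/2}$. A simulation also reveals its own noise, or equivalently the exact drift along the path, and this is what makes \eqref{eq:rate} possible. Our estimator follows the approximating martingale principle of \citet{hg}. Its new ingredient is a recentring of the residual from fine to coarse scales, similar in spirit to a multigrid sweep.

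Section~\ref{sec:setup} describes the model. Section~\ref{sec:mart} derives variance bounds from the martingale representation, and Section~\ref{sec:algo} constructs the estimator. The minimax theorems are stated in Section~\ref{sec:rates}. All proofs are collected in Section~\ref{sec:proofs}.

\section{Setup}\label{sec:setup}

Let $(Z_t)_{t\ge1}$ be independent standard Gaussian vectors in $\R^d$, and consider
\begin{equation}\label{eq:chain}
X_{t+1}=X_t-\gamma b(X_t)+\sqrt\gamma\,Z_{t+1},\qquad X_0=0.
\end{equation}
We fix constants $0<m<L\le\Lambda$ and $s\ge0$, and always take $0<\gamma\le\min\{1,m/L^2\}$. Set
\[
\|g\|_*=\sup_{x,y}\frac{|g(x)-g(y)|}{1+|x-y|}.
\]
Let $[g]_s$ be the smallest constant such that, on every axis-parallel cube of side $\ell\le1$, the function $g$ is within $[g]_s\ell^s$ of some polynomial of degree at most $s$. By Taylor's formula, $[g]_s$ is bounded by a multiple of the usual H\"older seminorm.

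\begin{assumption}
The drift $b$ is $L$-Lipschitz, $|b(0)|\le L$, and $\langle b(x)-b(y),x-y\rangle\ge m|x-y|^2-L$ for all $x,y$.
\end{assumption}
\begin{assumption}
The function $f$ is Borel, $|f(0)|\le\Lambda$ and $\|f\|_*\le\Lambda$.
\end{assumption}
\begin{assumption}
If $s>0$, then $[f]_s\le\Lambda$. If $s>1$, then also $[b_i]_s\le\Lambda$ for $i=1,\dots,d$.
\end{assumption}

Let $\mathcal C_s$ be the class of pairs $(b,f)$ satisfying H1--H3. Under H1 the kernel $P$ of \eqref{eq:chain} has a unique invariant law $\pi$ (Lemma~\ref{lem:erg}). Being a Gaussian convolution, $\pi$ has a smooth positive density $p$.

An \emph{estimator} is any measurable, possibly randomized, function of the record
\[
\bigl(X_t,\,b(X_t),\,f(X_t)\bigr)_{0\le t\le n}.
\]
The record determines $Z_1,\dots,Z_n$. The minimax risk over a class $\mathcal C$ is
\[
\cR_{n,\gamma}(\mathcal C)=\inf_{\hat\theta}\sup_{(b,f)\in\mathcal C}\E\bigl[(\hat\theta-\pi(f))^2\bigr].
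\]

\begin{example}[Discretized diffusions]\label{ex:diff}
The chain \eqref{eq:chain} is the Euler scheme for $\rmd\X_t=-b(\X_t)\rmd t+\rmd W_t$. Under H1 this diffusion has a unique invariant law $\pi_\star$, and $\pi\to\pi_\star$ weakly as $\gamma\to0$; see \citet{msh}. For $b=\nabla U/2$ we obtain the unadjusted Langevin algorithm. Assumption H1 allows multimodal potentials and drifts that are not gradients.
\end{example}

\begin{example}[Gaussian autoregression]\label{ex:ou}
Let $b(x)=\kappa x$ with $\kappa=(m+L)/2$. Then $\pi=\mathcal N(0,v\mathrm I)$ with $1/v=2\kappa-\gamma\kappa^2$. For $f(x)=x_1$ and large $T$, the variance of the ergodic average is of order $1/T$.
\end{example}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to constants that depend only on $d$ and the parameters of the class. The constants $c,C,T_0$ have the same dependence, and we assume $T\ge T_0$. The symbol $\LT$ denotes a power of $\log T$ whose exponent is such a constant and may change from line to line.

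\section{Martingale representation}\label{sec:mart}

Put $F(x)=x-\gamma b(x)$ and $\cH g(y)=\E g(y+\sqrt\gamma Z_1)$, so that $Pg=(\cH g)\circ F$. Define
\[
\cS g=\gamma\sum_{t\ge0}\bigl(P^tg-\pi(g)\bigr).
\]
Then $G=\cS g$ solves the Poisson equation $G-PG=\gamma(g-\pi(g))$, and therefore
\begin{equation}\label{eq:mart}
\gamma\sum_{t=0}^{j-1}\bigl(g(X_t)-\pi(g)\bigr)=G(X_0)-G(X_j)+\sum_{t=0}^{j-1}\bigl(G(X_{t+1})-PG(X_t)\bigr).
\end{equation}
Expanding each increment in Hermite polynomials of $Z_{t+1}$ gives the stationary form of the representation of \citet{bms}. The term of degree one is $\sqrt\gamma\langle\cA G(X_t),Z_{t+1}\rangle$, where
\[
\cA G(x)=(\nabla\cH G)(F(x))=\gamma^{-1/2}\,\E\bigl[G(F(x)+\sqrt\gamma Z_1)Z_1\bigr].
\]

Let $\|\cdot\|_q$ be the norm of $\mathrm L^q(\pi)$, and let
\[
\|g\|_{-1}=\sup\bigl\{\pi(g\varphi):\ \varphi\text{ Lipschitz},\ \pi(\varphi)=0,\ \|\nabla\varphi\|_2\le1\bigr\}.
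\]
A \emph{segment of duration} $\tau$ is a run of $\lceil\tau/\gamma\rceil$ consecutive states. Part (b) below is a bound of the type introduced by \citet{kv}.

\begin{proposition}\label{prop:var}
Assume H1.
\begin{enumerate}
\item[(a)] We have $\|\cA\cS g\|_q\lesssim\|g\|_q$ for $2\le q\le\infty$, and
\begin{equation}\label{eq:grad}
\|\nabla\cH\cS g\|_\infty+\sqrt\gamma\,\|\nabla^2\cH\cS g\|_\infty\lesssim\|g\|_*.
\end{equation}
\item[(b)] If $\mu$ is the empirical measure of a stationary segment of duration $\tau\ge1$, then for $g\in\mathrm L^2(\pi)$,
\[
\E\bigl[(\mu(g)-\pi(g))^2\bigr]\lesssim\bigl(\gamma\|g\|_2^2+\|g\|_{-1}^2\bigr)/\tau.
\]
\item[(c)] We have $\|g\|_{-1}\lesssim\|g\|_2$. If $d\ge3$ and $g$ vanishes outside a cube of side $\ell$, then $\|g\|_{-1}\lesssim\ell\|g\|_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-var}.
\end{proof}

We shall solve the Poisson equation for a fitted drift, which need not be continuous.

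\begin{proposition}\label{prop:sur}
There is a constant $\delta_0>0$ with the following property. Let $\bar b$ satisfy H1, let $\hat b$ be Borel with $\sup|\hat b-\bar b|\le\delta_0$, and let $\hat P$ be the Euler kernel with drift $\hat b$. Then there is a linear operator $\hat\cS$, determined by $\bar b$ and $\hat b$, such that for $\|g\|_*<\infty$ the function $\hat\cS g$ grows at most linearly and
\[
\gamma^{-1}(\mathrm I-\hat P)\hat\cS g=g+\mathrm{const}.
\]
Moreover, \eqref{eq:grad} holds with $\hat\cS$ in place of $\cS$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-var}.
\end{proof}

\paragraph{Discussion}
Proposition~\ref{prop:var} suggests where \eqref{eq:rate} comes from. A cube of side $\ell$ in the bulk of $\pi$ receives about $T\ell^d/(\gamma+\ell^2)$ effectively independent visits. This number is of order one at the scale $r=N^{-1/d}$, so $b$ and $f$ can be fitted with error $r^s$. A control variate built from the fit leaves a residual of size $r^s$, and hence a variance $O(r^{2s}/T)$. If the residual also oscillates at scale $r$, part (b) improves this to $r^{2s}(\gamma+r^2)/T\asymp N^{-1-2s/d}$. The difficulty is to force this oscillation without knowing $\pi$, when a positive fraction of the cubes of side $r$ may never be visited.

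\section{Multiscale martingale control variate algorithm}\label{sec:algo}

Let $d\ge3$. The algorithm uses disjoint segments of the trajectory, each preceded by an unused gap of duration $\log^2T$. Put $s_1=\max\{s,1\}$ and $q_0=\max\{4,\,2s+2,\,2+2/s\}$, omitting the last entry if $s=0$. Fix an odd integer $k\ge2s_1q_0$.

Let $h=(\log T)^{-1/2}$. The half-open cubes of the grid $h\mathbb Z^d$ that meet the ball $\{|x|\le\log T\}$ are called \emph{cells}. There are at most $\LT$ of them.

\paragraph{Step 1: local resolution}
Take $k_0=2\lceil\log^2T\rceil+1$ segments of duration $T/(8k_0)$. For each cell $D$, let $\hat\pi_D$ be the median of the $k_0$ empirical masses of $D$. Call $D$ \emph{active} if $\hat\pi_D\ge T^{-1}\log^dT$, and let $\U$ be the union of the active cells. For an active cell put $p_D=\hat\pi_Dh^{-d}$, and let $r_D=2^{-J_D}h$, with $J_D$ an integer, be the largest number of this form such that
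\begin{equation}\label{eq:rD}
r_D\le\max\bigl\{(np_D)^{-1/d},\,(Tp_D)^{-1/(d-2)}\bigr\}.
\end{equation}
Since $n\ge T$ and $T^{-1}\log^dT\le p_D\le h^{-d}$, we have $r_D\le h^2$ and $0\le J_D\le3\log T$.

Let $\mathcal X$ consist of $0$ and one visited point from each active cell. Fix in advance a sequence of drifts satisfying H1 that is dense among such drifts for locally uniform convergence. Let $\bar b$ be its first member with $|\bar b-b|\le h$ on $\mathcal X$, and put $\bar f(x)=\min_{y\in\mathcal X}\{f(y)+\Lambda|x-y|\}$.

\paragraph{Step 2: local fits}
Take $k$ new segments of duration $T/(8k)$. Call a cube \emph{filled} if each of its $M^d$ congruent subcubes contains a point of these segments. Here $M$ is a large constant depending on $s$ and $d$.

For $x$ in an active cell $D$, consider the dyadic subcubes of $D$ that contain $x$ and have side at least $r_D$. Take the smallest filled one, and call its side $\ell(x)$. Fit polynomials of degree at most $s$ to $b$ and $f$ by least squares, using the first visited point in each of its $M^d$ subcubes. Let $\hat b(x)$ and $\hat f(x)$ be their values at $x$. If there is no such cube, or if $x\notin\U$, put $\ell(x)=1$, $\hat b(x)=\bar b(x)$ and $\hat f(x)=\bar f(x)$.

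We show in Section~\ref{sec:pf-rec} that $\sup|\hat b-\bar b|\lesssim h$, so Proposition~\ref{prop:sur} applies. Define
\[
G_1=\hat\cS\hat f,\qquad\rho=f-\hat f+\gamma^{-1}(P-\hat P)G_1.
\]
Since $PG_1(X_t)=\cH G_1(X_t-\gamma b(X_t))$, the residual $\rho$ can be evaluated at every point of the trajectory.

\paragraph{Step 3: recentring from fine to coarse}
Put $\rho_0=\rho\one_\U$. For $j=0,1,\dots,\lfloor3\log T\rfloor$, take $k$ new segments of duration $T/(8k(j+1)^2)$, with empirical measures $\mu_1,\dots,\mu_k$. For each active cell $D$ with $J_D\ge j$ and each dyadic cube $Q\subset D$ of side $2^jr_D$, set
\begin{equation}\label{eq:update}
\rho_{j+1}=\rho_j-\operatorname*{median}_{1\le i\le k}\ \frac{\mu_i(\rho_j\one_Q)}{\max\{\mu_i(Q),\,c_0p_D\operatorname{vol}(Q)\}}\qquad\text{on }Q.
\end{equation}
Elsewhere set $\rho_{j+1}=\rho_j$. The constant $c_0$ is the one in \eqref{eq:pilot} below. Let $\rho_\infty$ be the last function obtained. The total correction $\hat\rho=\rho_0-\rho_\infty$ is a known step function.

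\paragraph{Step 4: the control variate}
Put $G_2=\hat\cS\hat\rho$ and $\hat G=G_1+G_2$. Let $\mu$ be the empirical measure of a last segment, of duration $T/8$, and compute
\begin{equation}\label{eq:est}
\mu\bigl(f+\gamma^{-1}(P\hat G-\hat G)\bigr).
\end{equation}
The estimator $\hat\theta$ is the projection of \eqref{eq:est} on a fixed bounded interval that contains $\pi(f)$ for all $(b,f)\in\mathcal C_s$. Such an interval exists by Lemma~\ref{lem:erg}(i).

\medskip
The segments and gaps have total duration less than $T$. As in \eqref{eq:mart}, the quantity \eqref{eq:est} is the ergodic average of $f$ minus a martingale, plus a boundary term.

\section{Optimal rates in the Gaussian noise model}\label{sec:rates}

\begin{theorem}\label{thm:main}
Let $d\ge3$, $s\ge0$, $T=n\gamma$ and $N=\min\{n,T^{d/(d-2)}\}$. There are constants $a$ and $T_0$ such that, for all $\gamma\le\min\{1,m/L^2\}$ and $T\ge T_0$,
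\[
N^{-1-2s/d}+\frac{1}{T^2\log^aT}\ \lesssim\ \cR_{n,\gamma}(\mathcal C_s)\ \lesssim\ N^{-1-2s/d}+\frac{\log^aT}{T^2}.
\]
The upper bound is attained by the estimator of Section~\ref{sec:algo}. The lower bound remains true if $b$ is known to be the drift of Example~\ref{ex:ou}. For $s\ge1$ it also remains true if $f(x)=\Lambda x_1$ is known and $b$ is unknown but strongly monotone.
\end{theorem}
\begin{proof}
See Sections~\ref{sec:pf-rec}--\ref{sec:pf-lower}.
\end{proof}

If $d>2s+4$, then $(d+2s)/(d-2)<2$ and the logarithmic terms are negligible. This gives the exact order.

\begin{corollary}\label{cor:main}
If $d>2s+4$, then
\[
\cR_{n,\gamma}(\mathcal C_s)\asymp
\begin{cases}
n^{-1-2s/d},&\gamma\ge n^{-2/d},\\[2pt]
(n\gamma)^{-1-(2s+2)/(d-2)},&\gamma\le n^{-2/d}.
\end{cases}
\]
\end{corollary}

The first line is Bakhvalov's rate. The transition occurs when the length $\sqrt\gamma$ of one step equals the spacing $n^{-1/d}$ of $n$ independent points. For example, let $d=6$, $s=0$ and $\gamma=n^{-1/3}$. The ergodic average has risk of order $n^{-2/3}$, while $\hat\theta$ has risk $O(1/n)$ for every bounded measurable $f$.

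We now turn to the smoothness assumed by \citet{bms}. For an integer $K\ge1$, let $\mathcal M_K$ consist of the $Kd$ times continuously differentiable pairs $(b,f)$ such that H1 holds, $|f(0)|\le\Lambda$, and
\[
|\partial^{\mathbf k}f|\le\Lambda,\quad|\partial^{\mathbf k}b_i|\le\Lambda\qquad\text{for all }\mathbf k\in\{0,\dots,K\}^d\setminus\{0\}\text{ and all }i.
\]

\begin{theorem}\label{thm:mixed}
Let $d\ge1$ and $K\ge1$. There are constants $a$ and $T_0$ such that, for all $\gamma\le\min\{1,m/L^2\}$ and $T\ge T_0$,
\[
\frac1{T^2\log^aT}\lesssim\cR_{n,\gamma}(\mathcal M_K)\lesssim\frac{\log^aT}{T^2}.
\]
If moreover $\gamma\le\log^{-3}T$, the same bounds hold for the minimax risk of estimating $\pi_\star(f)$, the expectation under the invariant law of the diffusion.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-mixed}.
\end{proof}

The variance bound of \citet{bms} for exact coefficients equals $\gamma^{K-1}/T$. Up to logarithms, Theorem~\ref{thm:mixed} shows that an estimator learned from the trajectory does better when $T\gg\gamma^{1-K}$. When $T\ll\gamma^{1-K}$, no estimator has a worst-case mean squared error that small.

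\begin{remark}
Cost is measured here by the number of steps, that is, by evaluations of $b$ and $f$. Computations with the fitted model, including its Poisson equations, are taken to be exact and are not charged. We make no claim about their arithmetic cost. The constants depend on $d$, and we do not determine the power of the logarithm in the term $T^{-2}$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Notations and reduction to independent segments}\label{sec:indep}

We write $\E_x$ for expectation when $X_0=x$. Lemmas~\ref{lem:erg} and~\ref{lem:dens}, which are used throughout, are proved in Section~\ref{sec:aux} from H1 alone.

Suppose that an estimator uses at most $T$ segments, each preceded by a gap of duration $\log^2T$. Apply Lemma~\ref{lem:erg}(i) and (ii) to indicator functions. The conditional law of the first state of a segment, given the earlier segments, is at expected total variation distance $O(\rme^{-c\log^2T})$ from $\pi$. Hence the joint law of the segments is within $T^{-4}$ of the law of independent stationary segments. Our estimators and their targets are bounded. In proving upper bounds we therefore assume that \emph{the segments are independent and stationary}, and we discard events of probability $O(T^{-4})$.

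\subsection{Proof of Propositions~\ref{prop:var} and~\ref{prop:sur}}\label{sec:pf-var}

By Lemma~\ref{lem:erg}(ii), $\cS g$ is the sum of $\gamma g$ and a function with Lipschitz constant $O(\|g\|_*)$. Differentiating the Gaussian kernel gives $\|\nabla^i\cH g\|_\infty\lesssim\gamma^{-i/2}\|g\|_*$ for $i=1,2$. For Lipschitz $\varphi$ it gives $\|\nabla^i\cH\varphi\|_\infty\lesssim\gamma^{(1-i)/2}\operatorname{Lip}(\varphi)$. This proves \eqref{eq:grad}.

The first bound in (c) follows from the Poincar\'e inequality of Lemma~\ref{lem:erg}(iii). For the second, let $\varphi$ be as in the definition of $\|\cdot\|_{-1}$ and put $u=\varphi\sqrt p$. By Lemma~\ref{lem:dens}(i) and the Poincar\'e inequality, $\int|\nabla u|^2\rmd x\lesssim1$. For a cube $Q$ of side $\ell$, the H\"older and Sobolev inequalities give
\[
\pi(\varphi^2\one_Q)\le\ell^2\Bigl(\int|u|^{2d/(d-2)}\rmd x\Bigr)^{(d-2)/d}\lesssim\ell^2.
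\]
The Cauchy--Schwarz inequality completes the proof of (c).

For (b) it suffices, by continuity in $\mathrm L^2(\pi)$, to take $g$ bounded with $\pi(g)=0$. Let $G=\cS g$ and $\sigma^2=\gamma^{-1}\pi(G^2-(PG)^2)$. Bessel's inequality for the Hermite expansion gives $\gamma|\cA G|^2\le P(G^2)-(PG)^2$, so $\|\cA G\|_2\le\sigma$. The function $PG$ is Lipschitz and centred. Since $F$ is $2$-Lipschitz, $\|\nabla PG\|_2\le2\sigma$. Therefore
\[
\sigma^2=\pi\bigl(g(G+PG)\bigr)=\gamma\|g\|_2^2+2\pi(gPG)\le\gamma\|g\|_2^2+4\sigma\|g\|_{-1},
\]
and so $\sigma^2\lesssim\gamma\|g\|_2^2+\|g\|_{-1}^2$. In stationarity the martingale in \eqref{eq:mart} has second moment $j\gamma\sigma^2$. The boundary term is controlled by $\|G\|_2\le\gamma\|g\|_2+\|PG\|_2\lesssim\gamma\|g\|_2+\sigma$. This proves (b).

We have also shown that $\|\cA\cS g\|_2\lesssim\|g\|_2$. This extends to all of $\mathrm L^2(\pi)$, on which $\cA$ is continuous by Bessel's inequality and $\cS$ is continuous by Lemma~\ref{lem:erg}(iii). The case $q=\infty$ follows from \eqref{eq:grad}, and the Riesz--Thorin theorem completes (a).

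For Proposition~\ref{prop:sur}, let $\bar P,\bar\cS,\bar\pi$ correspond to $\bar b$, and put $\mathcal Kg=\gamma^{-1}(\hat P-\bar P)\bar\cS g$. By \eqref{eq:grad},
\[
\|\mathcal Kg\|_*\le2\sup|\mathcal Kg|\le C\delta_0\|g\|_*\le\tfrac12\|g\|_*
\]
for small $\delta_0$. Set $u=\sum_{i\ge0}\mathcal K^ig$ and $\hat\cS g=\bar\cS u$. Then $\|u\|_*\le2\|g\|_*$ and
\[
\gamma^{-1}(\mathrm I-\hat P)\hat\cS g=u-\bar\pi(u)-\mathcal Ku=g-\bar\pi(u).\tag*{\qed}
\]

\subsection{Analysis of Steps 1--3}\label{sec:pf-rec}

\paragraph{Step 1}
By Proposition~\ref{prop:var}, each empirical mass of a cell $D$ has variance $O(\pi(D)T^{-1}\log^2T)$. We amplify Chebyshev's inequality by taking the median, as in \citet{ny}. With probability at least $1-T^{-4}$, all cells satisfy
\[
|\hat\pi_D-\pi(D)|\le C\sqrt{\pi(D)T^{-1}\log^2T}\le\tfrac12\pi(D)+C^2T^{-1}\log^2T.
\]
From now until the end of Section~\ref{sec:pf-upper} we condition on an outcome of Step 1 with this property.

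Since $d\ge3$, active cells satisfy $\pi(D)\asymp\hat\pi_D$ and $\pi(D)\ge1/T$. Inactive cells satisfy $\pi(D)\le\LT/T$. Lemmas~\ref{lem:dens}(iii) and~\ref{lem:erg}(i) now give
\begin{equation}\label{eq:pilot}
c_0p_D\le p\le Cp_D\ \text{ on each active }D,\qquad\int_{\U^c}(1+|x|)^{q_0}\pi(\rmd x)\le\frac{\LT}T.
\end{equation}
Below, $D$ always denotes an active cell. Define
\[
\lambda_D(\ell)=\frac{Tp_D\ell^d}{\gamma+\ell^2},\qquad V=\sum_D\pi(D)r_D^{2s+2}+\frac{\LT}T.
\]
Since $r_D$ is at least half the right side of \eqref{eq:rD},
\begin{equation}\label{eq:lambda}
\frac1{\lambda_D(2^jr_D)}=\frac{2^{-jd}}{np_Dr_D^d}+\frac{2^{-j(d-2)}}{Tp_Dr_D^{d-2}}\lesssim2^{-j}.
\end{equation}
For $\ell=2^jr_D\le1$ we also have
\begin{equation}\label{eq:lambda2}
\frac{\ell^2}{\lambda_D(\ell)}=\frac{\ell^{2-d}}{np_D}+\frac{\ell^{4-d}}{Tp_D}\lesssim2^{-j}r_D^2+\frac1{Tp_D}.
\end{equation}
Indeed, the first summand is $O(2^{-j}r_D^2)$. So is the second if $d\ge5$, while for $d\le4$ it is at most $1/(Tp_D)$.

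\paragraph{Step 2}
By Markov's inequality for polynomials, we can choose $M$ so that the supremum over a cube of the modulus of a polynomial of degree at most $s$ is at most twice its maximum over any set meeting all $M^d$ subcubes. On a filled cube the least squares fit is then unique, and its uniform error is at most a constant times that of the best polynomial approximation.

By H1 and H2, $|b-\bar b|\lesssim h$ and $|f-\bar f|\lesssim1$ on $\U$, and both differences are $O(1+|x|)$ everywhere. Consequently
\begin{equation}\label{eq:fit}
|f-\hat f|(x)\lesssim\ell(x)^s,\qquad|b-\hat b|(x)\lesssim\min\{h,\ell(x)^{s_1}\}\qquad(x\in\U).
\end{equation}
In particular $\sup|\hat b-\bar b|\lesssim h$ and $\|\hat f\|_*\lesssim1$. These bounds hold for every outcome, so the algorithm is always defined. Proposition~\ref{prop:sur} gives $|\rho|\lesssim|f-\hat f|+|b-\hat b|$, and hence
\begin{equation}\label{eq:rho}
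|\rho(x)|\lesssim\ell(x)^s\ \text{ on }\U,\qquad|\rho(x)|+|b-\hat b|(x)\lesssim1+|x|\ \text{ on }\U^c.
\end{equation}

By Chebyshev's inequality, Proposition~\ref{prop:var} and \eqref{eq:pilot}, one segment misses a given cube $Q\subset D$ of side $\ell/M$ with probability at most $C(\gamma+\ell^2)/(T\pi(Q))\lesssim1/\lambda_D(\ell)$. The $k$ segments are independent. Thus \eqref{eq:lambda} gives $\Prob(\ell(x)>2^jr_D)\lesssim2^{-jk}$ for $x\in D$ and $0\le j\le J_D$. Since $2^{-J_D}=r_D/h\le r_D^{1/2}$, summing over $j$ yields
\begin{equation}\label{eq:ell}
\E[\ell(x)^u]\lesssim r_D^u\qquad(x\in D,\ 0\le u\le k/2).
\end{equation}

\paragraph{Step 3}
Let $\cF$ be the $\sigma$-field generated by the segments of Steps 1 and 2. The next proposition says that recentring preserves the size of the residual and gains a factor $r_D$ in the negative norm.

\begin{proposition}\label{prop:rec}
For $x\in D$ and $2\le q\le q_0$,
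\begin{equation}\label{eq:rec1}
\E|\rho_\infty(x)|^q+\E|\hat\rho(x)|^q\lesssim r_D^{sq},\qquad\E\bigl[|\hat\rho(x)|^q\mid\cF\bigr]\lesssim1.
\end{equation}
Moreover, $\E\|\rho_\infty\|_{-1}^2\lesssim V$.
\end{proposition}

\begin{proof}
Fix $D$, and write $r=r_D$ and $J=J_D$. Let $\Pi_j$ be the conditional expectation under $\pi$ given the partition of $D$ into dyadic cubes of side $2^jr$. Let $\zeta_j$ be $\Pi_j\rho_j$ minus the median in \eqref{eq:update}. It is constant on each of these cubes. On $D$ we have
\begin{equation}\label{eq:recur}
\rho_{j+1}=\rho_j-\Pi_j\rho_j+\zeta_j\quad(0\le j\le J),\qquad\Pi_j\rho_j=\Pi_j\zeta_{j-1}\quad(1\le j\le J).
\end{equation}
Put $\eta_j=(j+1)\lambda_D(2^jr)^{-1/2}$. By \eqref{eq:lambda}, $\sum_j\eta_j\lesssim1$.

We first bound $\zeta_j$ on one cube $Q$ of side $2^jr$. Let $z$ be the value of $\Pi_j\rho_j$ on $Q$, and let $\nu_i$ be the denominator in \eqref{eq:update}. By \eqref{eq:pilot},
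\[
\nu_i\gtrsim\pi(Q),\qquad0\le\nu_i-\mu_i(Q)\le|\mu_i(Q)-\pi(Q)|.
\]
Hence
\[
\Bigl|\frac{\mu_i(\rho_j\one_Q)}{\nu_i}-z\Bigr|\lesssim\frac{|\mu_i((\rho_j-z)\one_Q)|+|z|\,|\mu_i(Q)-\pi(Q)|}{\pi(Q)}.
\]
Condition on all earlier segments, and note that $(\rho_j-z)\one_Q$ has mean zero under $\pi$. By Proposition~\ref{prop:var}(b) and (c), the right side has second moment at most $\omega^2=C\eta_j^2\,\Pi_j(\rho_j^2)$.

If the median deviates from $z$ by more than $t\omega$, then so do at least $(k+1)/2$ of the $k$ independent ratios. This has conditional probability at most $2^kt^{-k-1}$. As $q\le k$, the conditional $q$th moment of $\zeta_j$ is $O(\omega^q)$. Put $a_j=\sup_{x\in D}(\E|\rho_j(x)|^q)^{1/q}$. Since $q\ge2$, Jensen's inequality gives
\begin{equation}\label{eq:zeta}
\sup_{x\in D}\bigl(\E|\zeta_j(x)|^q\bigr)^{1/q}\lesssim\eta_ja_j.
\end{equation}

By \eqref{eq:recur} and \eqref{eq:zeta}, $a_1\lesssim a_0$ and
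\[
a_{j+1}\le a_j+C\eta_{j-1}a_{j-1}+C\eta_ja_j\qquad(1\le j\le J).
\]
The $\eta_j$ are summable, so $\max_ja_j\lesssim a_0$. By \eqref{eq:rho} and \eqref{eq:ell}, $a_0\lesssim r^s$. This proves the first bound in \eqref{eq:rec1}. The same argument, with all expectations conditional on $\cF$ and with $|\rho_0|\lesssim1$, proves the second.

Next, \eqref{eq:recur} gives the following decomposition on $D$:
\[
\rho_\infty=(\rho_0-\Pi_0\rho_0)+\sum_{j=0}^{J-1}(\zeta_j-\Pi_{j+1}\zeta_j)+\zeta_J.
\]
Let $\varphi$ be as in the definition of $\|\cdot\|_{-1}$. Since $p\asymp p_D$ on $D$, the Poincar\'e inequality on cubes gives $\|(\varphi-\Pi_j\varphi)\one_D\|_2\lesssim2^jr\|\one_D\nabla\varphi\|_2$. Each $\Pi_j$ is self-adjoint, so
\[
|\pi(\rho_\infty\varphi\one_D)|\lesssim S_D\bigl(\|\one_D\nabla\varphi\|_2+\|\one_D\varphi\|_2\bigr),
\]
where
\[
S_D=r\|\rho_0\one_D\|_2+\sum_{j<J}2^jr\|\zeta_j\one_D\|_2+\|\zeta_J\one_D\|_2.
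\]
Summing over $D$ and using $\|\varphi\|_2\lesssim1$, we get $\|\rho_\infty\|_{-1}^2\lesssim\sum_DS_D^2$.

Finally, use \eqref{eq:zeta} with $q=2$, then \eqref{eq:lambda2}, $J\le3\log T$ and $\eta_J^2\le\LT/(Tp_D)$. We obtain
\[
\E S_D^2\lesssim\pi(D)r^{2s}\Bigl(r+\sum_{j<J}2^jr\eta_j+\eta_J\Bigr)^2\lesssim\pi(D)r^{2s+2}+\frac{\LT\,\pi(D)}{Tp_D}.
\]
Since $\pi(D)\lesssim p_D$ and there are at most $\LT$ cells, the sum over $D$ is $O(V)$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{sec:pf-upper}

Put $w=\gamma^{-1}(P-\hat P)G_2$. By Proposition~\ref{prop:sur},
\[
f+\gamma^{-1}(P\hat G-\hat G)=\rho-\hat\rho+w+\mathrm{const}=\rho_\infty+\rho\one_{\U^c}+w+\mathrm{const}.
\]
The left side has mean $\pi(f)$ under $\pi$. Apply Proposition~\ref{prop:var} to the last segment, and then use Proposition~\ref{prop:rec}, \eqref{eq:pilot} and \eqref{eq:rho}. This gives
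\begin{equation}\label{eq:mse}
T\,\E\bigl[(\hat\theta-\pi(f))^2\bigr]\lesssim\gamma\sum_D\pi(D)r_D^{2s}+V+\E\|w\|_2^2.
\end{equation}

We claim that $\E\|w\|_2^2\lesssim V$. Let $\Delta=|b-\hat b|$. By \eqref{eq:pilot} and \eqref{eq:fit}--\eqref{eq:ell},
\begin{equation}\label{eq:Delta}
\E\|\Delta\|_q^q\lesssim V\qquad\text{whenever }2\le q\le q_0\text{ and }qs_1\ge2s+2.
\end{equation}

Condition on $\cF$ and fix $y\in\R^d$. Each entry of $\nabla\cH G_2(y)$ and of $\sqrt\gamma\,\nabla^2\cH G_2(y)$ is a fixed linear combination of the values of $\hat\rho$ on the finest cubes. By Proposition~\ref{prop:sur} this linear functional is bounded for the supremum norm, so its coefficients have bounded $\ell^1$ norm. By Minkowski's inequality and \eqref{eq:rec1}, the entries have bounded conditional moments of order $q_0$, uniformly in $y$. Now
\[
w(x)=\gamma^{-1}\bigl[\cH G_2(F(x))-\cH G_2\bigl(F(x)+\gamma(b-\hat b)(x)\bigr)\bigr].
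\]
Taylor's formula with integral remainder gives, for $2\le q\le q_0$,
\begin{equation}\label{eq:w}
\E\bigl[|w(x)|^q\mid\cF\bigr]\lesssim\Delta(x)^q,\qquad
\E\bigl[|w(x)+\langle b-\hat b,\cA G_2\rangle(x)|^2\mid\cF\bigr]\lesssim\Delta(x)^4.
\end{equation}
If $s=0$, the claim follows from the first bound and \eqref{eq:Delta} with $q=2$.

Let $s>0$, and put $u=2s+2$ and $q=2+2/s$, so that $2/u+2/q=1$. We have $\gamma^{-1}(\mathrm I-P)G_2=\hat\rho-w+\mathrm{const}$, and hence $G_2=\cS(\hat\rho-w)+\pi(G_2)$. Proposition~\ref{prop:var}(a), together with \eqref{eq:rec1}, \eqref{eq:Delta} and \eqref{eq:w}, yields
\[
\E\|\cA G_2\|_q^q\lesssim\E\|\hat\rho\|_q^q+\E\|w\|_q^q\lesssim V.
\]
By \eqref{eq:w} and H\"older's inequality,
\[
\E\|w\|_2^2\lesssim\bigl(\E\|\Delta\|_u^u\bigr)^{2/u}\bigl(\E\|\cA G_2\|_q^q\bigr)^{2/q}+\E\|\Delta\|_4^4\lesssim V.
\]
This proves the claim.

By \eqref{eq:lambda} with $j=0$, we have $(\gamma+r_D^2)/T\lesssim p_Dr_D^d$. Put $\alpha=(d+2s)/d$ and $\beta=(d+2s)/(d-2)$. From \eqref{eq:mse}, \eqref{eq:rD} and \eqref{eq:pilot},
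\[
\E\bigl[(\hat\theta-\pi(f))^2\bigr]\lesssim\sum_D\pi(D)p_Dr_D^{d+2s}+\frac{\LT}{T^2}
\lesssim\int_\U p^2\bigl[(np)^{-\alpha}+(Tp)^{-\beta}\bigr]\rmd x+\frac{\LT}{T^2}.
\]
If $\alpha<2$, then $\int p^{2-\alpha}\rmd x\lesssim1$ by H\"older's inequality and Lemma~\ref{lem:erg}(i). The first part of the integral is then $O(n^{-\alpha})$. If $\alpha\ge2$, we use $np\ge Tp\gtrsim1$ on $\U$ and $\operatorname{vol}(\U)\le\LT$ to bound it by $\LT/T^2$. In the same way the second part is $O(T^{-\beta}+\LT/T^2)$. Since $\max\{n^{-\alpha},T^{-\beta}\}=N^{-1-2s/d}$, the upper bound follows.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:pf-lower}

We use the random bumps of \citet{bakhvalov}. Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Given finitely many disjoint cubes $Q_i$ of side $\ell\le1$, let $\psi_i$ be the copy of $\psi$ rescaled to $Q_i$. For $\epsilon_i\in\{0,1\}$ put $g_\epsilon=\delta\ell^s\sum_i\epsilon_i\psi_i$.

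We have $[g_\epsilon]_s\lesssim\delta$. To see this, use the zero polynomial on cubes of side at least $\ell$ and a Taylor polynomial on smaller cubes. If $s\ge1$, then also $\operatorname{Lip}(g_\epsilon)\lesssim\delta$. Let $\kappa$ be as in Example~\ref{ex:ou} and let $\mathbf e_1$ be the first basis vector. For a small constant $\delta$, both of the following families lie in $\mathcal C_s$ and have strongly monotone drifts:
\begin{itemize}
\item[(I)] $b(x)=\kappa x$ and $f=g_\epsilon$;
\item[(II)] $b(x)=\kappa x-g_\epsilon(x)\mathbf e_1$ and $f(x)=\Lambda x_1$, when $s\ge1$.
\end{itemize}
Write $P_\epsilon,\pi_\epsilon,\cS_\epsilon$ for the corresponding objects and $\theta_\epsilon$ for the target.

Suppose that $\epsilon'$ is obtained from $\epsilon$ by changing $\epsilon_i$ from $0$ to $1$. We claim that
\begin{equation}\label{eq:flip}
\theta_{\epsilon'}-\theta_\epsilon\ge\delta\ell^s\pi_\epsilon(\psi_i).
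\end{equation}
For (I) this is an equality. For (II), run two chains with kernel $P_{\epsilon'}$ and the same noise, started at $x$ and at $x+z\mathbf e_1$ with $z>0$. They differ only in the first coordinate, and after $t$ steps the difference is at least $(1-\gamma L)^tz$. Thus $G=\cS_{\epsilon'}f$ satisfies $G(x+z\mathbf e_1)-G(x)\ge\Lambda z/L\ge z$. Integrating the Poisson equation against $\pi_\epsilon$ gives
\[
\gamma(\theta_{\epsilon'}-\theta_\epsilon)=\pi_\epsilon(P_{\epsilon'}G-P_\epsilon G)\ge\gamma\delta\ell^s\pi_\epsilon(\psi_i),
\]
which is \eqref{eq:flip}.

Let the $\epsilon_i$ be independent fair bits, and let $I$ be the set of indices of cubes that the trajectory does not visit. The density of a path, and the values recorded along it, depend only on the bits of the cubes that it visits. Hence, given the record and $(\epsilon_i)_{i\notin I}$, the bits $(\epsilon_i)_{i\in I}$ are still independent and fair. Apply Bessel's inequality to the orthonormal variables $2\epsilon_i-1$, $i\in I$, and use \eqref{eq:flip}. This bounds the conditional variance of $\theta_\epsilon$ from below, and shows that the minimax risk over either family is at least
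\begin{equation}\label{eq:bayes}
\tfrac14\delta^2\ell^{2s}\Bigl(\min_i\min_{\epsilon:\,\epsilon_i=0}\pi_\epsilon(\psi_i)\Bigr)^2\,\E|I|.
\end{equation}

\paragraph{The bulk}
Let $1/\ell=\lceil C_1N^{1/d}\rceil$ and tile $[0,1)^d$ by $\ell^{-d}$ cubes. Lemma~\ref{lem:dens}(ii) gives $\pi_\epsilon(\psi_i)\gtrsim\ell^d$.

Cut the trajectory into blocks of $j+1$ states, where $j=\lfloor\ell^2/\gamma\rfloor$. There are $O(\min\{n,T\ell^{-2}\})$ blocks. By Lemma~\ref{lem:erg}(i) and Doob's inequality, the diameter of a block has $\mathrm L^d$ norm $O(j\gamma+\sqrt{j\gamma})=O(\ell)$. A block meets at most $(2+\operatorname{diam}/\ell)^d$ cubes. The expected fraction of visited cubes is therefore
\[
O\bigl(\min\{n\ell^d,\,T\ell^{d-2}\}\bigr)=O(1/C_1).
\]
For large $C_1$ we get $\E|I|\ge\ell^{-d}/2$. Then \eqref{eq:bayes} is at least $c\ell^{2s+d}\gtrsim N^{-1-2s/d}$.

\paragraph{The tail}
This part is valid for all $d\ge1$. Let $v$ be as in Example~\ref{ex:ou}, and define $y>0$ by $\rme^{-y^2/(2v)}=1/(T\log^2T)$. Then $y\asymp\sqrt{\log T}$. Take $\ell=1/y$ and the single cube $Q_1=y\mathbf e_1+[0,\ell)^d$. For $\epsilon_1=0$ the chain is that of Example~\ref{ex:ou}, and
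\[
\pi_0(\psi_1)\gtrsim\ell^d/(T\log^2T).
\]

Cut this chain into $O(Ty^2)$ blocks of $j+1$ states, again with $j=\lfloor\ell^2/\gamma\rfloor$. On a block ending at time $t'$, the process $(1-\gamma\kappa)^{t'-t}\langle X_t,\mathbf e_1\rangle$ is a martingale. Its final value is a centred Gaussian variable with variance at most $v$. Also $(1-\gamma\kappa)^{2j}\ge1-2\kappa/y^2$. By the exponential form of Doob's inequality, the block meets $Q_1$ with probability at most
\[
\exp\bigl(-(1-\gamma\kappa)^{2j}y^2/(2v)\bigr)\lesssim1/(T\log^2T).
\]
So for $\epsilon_1=0$ the cube is visited with probability $O(1/\log T)$, and $\E|I|\ge1/4$. Now \eqref{eq:bayes} is at least $c\,T^{-2}(\log T)^{-s-d-4}$.\qed

\subsection{Proof of Theorem~\ref{thm:mixed}}\label{sec:pf-mixed}

For the lower bound, use the tail construction above with family (I) and $s=Kd$. This family lies in $\mathcal M_K$. For its drift, $\pi_\star=\mathcal N(0,(2\kappa)^{-1}\mathrm I)$. If $\gamma\le\log^{-3}T$, then $\gamma y^2\lesssim1$ and $\pi_\star(\psi_1)\asymp\pi_0(\psi_1)$. The bound therefore holds for both targets.

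For the upper bound, let $B=[-\log T,\log T]^d$, and give the pairs $(b,f)$ the uniform distance on $B$. We first show that for $1/T\le\varepsilon\le1$ there is an $\varepsilon$-net $\mathcal N_\varepsilon\subset\mathcal M_K$ with
\begin{equation}\label{eq:entropy}
\log|\mathcal N_\varepsilon|\le\LT/\varepsilon.
\end{equation}
This is a standard hyperbolic cross estimate \citep{dtu}. After rescaling $B$ to the unit cube, each component $g$ satisfies $|\partial^{\mathbf k}g|\le A$ for $\mathbf k\in\{0,1\}^d$, with $A\le\LT$. Let $E_j$ denote averaging over dyadic intervals of length $2^{-j}$, with $E_{-1}=0$. Then $g=\sum_{\mathbf j}g_{\mathbf j}$, where $g_{\mathbf j}=\bigotimes_i(E_{j_i}-E_{j_i-1})g$. With $|\mathbf j|=\sum_ij_i$, the function $g_{\mathbf j}$ is constant on each of $2^{|\mathbf j|}$ boxes and is $O(A2^{-|\mathbf j|})$. Drop the terms with $|\mathbf j|>J$ and round the others to multiples of $A2^{-J}$. The error is $O(AJ^d2^{-J})$, and there are at most $\exp(CJ^{d+1}2^J)$ outcomes. This gives \eqref{eq:entropy}.

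Take $n'\asymp T/\log^2T$ single states separated by gaps. By Section~\ref{sec:indep} we may treat them as an independent sample from $\pi$. Choose $(\hat b,\hat f)\in\mathcal N_{1/T}$ within $1/T$ of $(b,f)$ at all sample points in $B$. The estimator is $\hat\pi(\hat f)$, where $\hat\pi$ is the invariant law of the chain with drift $\hat b$. Put $\Delta=|(b,f)-(\hat b,\hat f)|$. Integrate the Poisson equation of the fitted chain against $\pi$ and use \eqref{eq:grad} for that chain. This gives
\begin{equation}\label{eq:plug}
|\pi(f)-\hat\pi(\hat f)|\lesssim\pi(\Delta).
\end{equation}

A set of measure $\eta$ contains no sample point with probability at most $\rme^{-n'\eta}$. Apply this to the sets $\{x\in B:|g-(b,f)|(x)>2\varepsilon\}$, for all dyadic $\varepsilon\in[1/T,1]$ and all $g\in\mathcal N_\varepsilon$. When $g$ is nearest to $(\hat b,\hat f)$, this set contains no sample point. By \eqref{eq:entropy} and a union bound, with probability at least $1-T^{-4}$,
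\[
\pi\bigl(B\cap\{\Delta>3\varepsilon\}\bigr)\le\frac{\LT}{T\varepsilon}\qquad\text{for all such }\varepsilon.
\]
Sum over $\varepsilon$, and use $\Delta\lesssim1+|x|$ and Lemma~\ref{lem:erg}(i). We get $\pi(\Delta)\le\LT/T$, which proves the upper bound for $\pi(f)$.

For the diffusion we output $\hat\pi_\star(\hat f)$, where $\hat\pi_\star$ is the invariant law of the diffusion with drift $\hat b$. For two fixed pairs, \eqref{eq:plug} holds uniformly in the step size. Letting the step size tend to zero gives $|\pi_\star(f)-\hat\pi_\star(\hat f)|\lesssim\pi_\star(\Delta)$. In the same way $\pi_\star$ inherits the bound of Lemma~\ref{lem:erg}(i). It remains to show that, for $\gamma\le\log^{-3}T$ and all Borel sets $S$,
\begin{equation}\label{eq:compare}
\pi_\star(S)\lesssim\pi(S)+T^{-3}.
\end{equation}

Let $\X$ be the stationary diffusion. By Lemma~\ref{lem:erg}(ii) we can choose $\tau\in\gamma\mathbb N$ with $\tau\lesssim\log T$ such that $\pi_\star P^{\tau/\gamma}$ is within $T^{-3}$ of $\pi$ in total variation. Put
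\[
u_t=b(\X_{\gamma\lfloor t/\gamma\rfloor})-b(\X_t),\qquad\cE=\exp\Bigl(-\int_0^\tau\langle u_t,\rmd W_t\rangle-\frac12\int_0^\tau|u_t|^2\rmd t\Bigr).
\]
Girsanov's theorem applies because $b$ has linear growth. Under $\cE\cdot\Prob$, the state $\X_\tau$ has law $\pi_\star P^{\tau/\gamma}$. For $q=\log T$ we have $(\E|u_t|^q)^{1/q}\lesssim\sqrt{\gamma q}$. The Burkholder--Davis--Gundy inequality, whose constant is $O(\sqrt q)$ for continuous martingales, gives
\[
\bigl(\E|\log\cE|^q\bigr)^{1/q}\lesssim q\sqrt{\tau\gamma}+q\tau\gamma\lesssim1.
\]
By Markov's inequality, $\cE\ge c$ outside an event of probability $T^{-3}$. This proves \eqref{eq:compare}.\qed

\subsection{Auxiliary lemmas}\label{sec:aux}

The methods in this section are known, and we give the details to obtain constants that are uniform in $\gamma$. We use the contraction argument of \citet{hm} and the Harnack and shift inequalities of \citet{wang97,wang14}. For related arguments in continuous time see \citet{mw} and \citet{mpr}.

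Put $t_\gamma=\lceil1/\gamma\rceil$. We begin with three facts. First, H1 and $\gamma\le m/L^2$ give
\[
|F(x)-F(y)|^2\le(1-\gamma m)|x-y|^2+2\gamma L.
\]
Hence two chains started at $x$ and $y$ and driven by the same noise satisfy
\begin{equation}\label{eq:sync}
|X_t^x-X_t^y|^2\le\rme^{-mt\gamma}|x-y|^2+2L/m.
\end{equation}

Second, if $t\gamma\lesssim1$, then $X_t^x$ is a Lipschitz function of $(Z_1,\dots,Z_t)$ with squared constant at most $\gamma\sum_{j<t}(1+\gamma L)^{2j}\lesssim1$. The Gaussian Poincar\'e and logarithmic Sobolev inequalities \citep{blm} then give, for Lipschitz $\varphi$,
\begin{equation}\label{eq:local}
\Var_x[\varphi(X_t)]+\mathsf{Ent}_x[\varphi(X_t)^2]\lesssim\E_x|\nabla\varphi(X_t)|^2.
\end{equation}

Third, let $1\le t\le t_\gamma$, and let $y_0,\dots,y_t$ interpolate linearly between $z\in\R^d$ and $0$, in either direction. The process $X_j+y_j$ satisfies the recursion \eqref{eq:chain} with noise $Z_j+u_j$, where
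\[
\sqrt\gamma\,u_j=y_j-y_{j-1}+\gamma\bigl(b(X_{j-1}+y_{j-1})-b(X_{j-1})\bigr).
\]
The $u_j$ are predictable and $\sum_j|u_j|^2\le C|z|^2/(t\gamma)$. Consequently
\begin{equation}\label{eq:girs}
\cE=\exp\Bigl(-\sum_j\langle u_j,Z_j\rangle-\frac12\sum_j|u_j|^2\Bigr)\quad\text{satisfies}\quad\E\cE=1,\quad\E\cE^2\le\rme^{C|z|^2/(t\gamma)}.
\end{equation}
Under $\cE\cdot\Prob$ the variables $Z_j+u_j$ are independent, standard Gaussian and independent of $X_0$, and the law of $X_0$ is unchanged.

\begin{lemma}\label{lem:erg}
Assume H1. Then $P$ has a unique invariant law $\pi$, and the following hold.
\begin{enumerate}
\item[(i)] $\sup_t\E_0\rme^{c|X_t|^2}\lesssim1$ and $\int\rme^{c|x|^2}\pi(\rmd x)\lesssim1$.
\item[(ii)] For $t\ge1$,
\[
|P^tg(x)-\pi(g)|\lesssim(1+|x|)\rme^{-ct\gamma}\|g\|_*,\qquad\operatorname{Lip}(P^tg)\lesssim(t\gamma)^{-1/2}\rme^{-ct\gamma}\|g\|_*.
\]
\item[(iii)] $\|P^tg-\pi(g)\|_2\lesssim\rme^{-ct\gamma}\|g\|_2$, and $\|\varphi-\pi(\varphi)\|_2\lesssim\|\nabla\varphi\|_2$ for Lipschitz $\varphi$.
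\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $|F(0)|\le\gamma L$, we have $|F(x)|^2\le(1-\gamma m/2)|x|^2+C\gamma$. For $c\le m/8$, a Gaussian integral gives
\[
\E_x\rme^{c|X_1|^2}\le\exp\bigl(c(1-\gamma m/4)|x|^2+C\gamma\bigr).
\]
By Jensen's inequality, $z_t=\log\E_0\rme^{c|X_t|^2}$ satisfies $z_{t+1}\le(1-\gamma m/4)z_t+C\gamma$, so it is bounded. The kernel is Feller, and the Krylov--Bogolyubov argument gives an invariant law with the same bound.

(ii) Let $(X',Y')$ be a maximal coupling of $P^{t_\gamma}(x,\cdot)$ and $P^{t_\gamma}(y,\cdot)$. The difference of the two means is controlled by \eqref{eq:sync}, and the two variances by \eqref{eq:local}. Hence
\[
\E|X'-Y'|\le\rme^{-m/2}|x-y|+C_2.
\]
Taking $y_0=z$ and $y_t=0$ in \eqref{eq:girs} gives
\begin{equation}\label{eq:shift}
P^tg(x+z)=\E_x[\cE g(X_t)],\qquad1\le t\le t_\gamma.
\end{equation}
So the $\chi^2$ divergence between the two laws is at most $\rme^{C|x-y|^2}$. It follows that $\Prob(X'=Y')\ge c_2>0$ whenever $|x-y|\le2C_2/(1-\rme^{-m/2})$.

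Consider the distance $\one_{\{x\ne y\}}\bigl(1+c_2|x-y|/(2C_2)\bigr)$. Treating separately the pairs below and above this threshold, we see that the coupling contracts its expectation by a factor $1-c$. Together with \eqref{eq:sync}, this gives $\|P^tg\|_*\lesssim\rme^{-ct\gamma}\|g\|_*$ for all $t$. The first bound and the uniqueness of $\pi$ follow.

For $1\le t\le t_\gamma$, the Cauchy--Schwarz inequality in \eqref{eq:shift} gives
\[
|P^tg(x+z)-P^tg(x)|^2\le(\E\cE^2-1)\Var_x[g(X_t)].
\]
By \eqref{eq:local} applied to the coordinates, $\Var_x[g(X_t)]\lesssim\|g\|_*^2$. Letting $z\to0$, we get $\operatorname{Lip}(P^tg)\lesssim(t\gamma)^{-1/2}\|g\|_*$. For $t>t_\gamma$, apply this bound at time $t_\gamma$ to $P^{t-t_\gamma}g$.

(iii) By \eqref{eq:shift}, \eqref{eq:girs} and \eqref{eq:sync},
\[
\bigl(P^{t+t_\gamma}g(x)\bigr)^2\le\exp\bigl(C+C\rme^{-mt\gamma}|x-y|^2\bigr)P^{t+t_\gamma}(g^2)(y).
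\]
Integrate in $y$ against $\pi$ over a fixed ball of measure at least $1/2$, and take $t\gamma$ to be a large constant. By (i) we obtain $\|P^{t+t_\gamma}g\|_4\lesssim\|g\|_2$.

The operator $P^j-\pi$ has norm at most $1$ on $\mathrm L^2(\pi)$. By (ii) it has norm $O(\rme^{-cj\gamma})$ from $\mathrm L^\infty(\pi)$ to $\mathrm L^2(\pi)$. By interpolation its norm from $\mathrm L^4(\pi)$ to $\mathrm L^2(\pi)$ is $O(\rme^{-cj\gamma/2})$. Thus $P^{t_1}-\pi$ has norm at most $1/2$ on $\mathrm L^2(\pi)$ for some $t_1\lesssim1/\gamma$, which gives the first bound. Finally, by \eqref{eq:local},
\[
\Var_\pi(\varphi)=\Var_\pi(P^{t_1}\varphi)+\int\Var_x[\varphi(X_{t_1})]\,\pi(\rmd x)\le\tfrac14\Var_\pi(\varphi)+C\|\nabla\varphi\|_2^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dens}
Assume H1.
\begin{enumerate}
\item[(i)] For Lipschitz $\varphi$, $\|\varphi\nabla\log p\|_2\lesssim\|\nabla\varphi\|_2+\|\varphi\|_2$.
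\item[(ii)] $p\gtrsim1$ on $[0,1]^d$.
\item[(iii)] If $D$ is a cube of side $h=(\log T)^{-1/2}$ with $\pi(D)\ge1/T$, then $\sup_Dp\lesssim\inf_Dp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_0\sim\pi$ and $t=t_\gamma$. Use \eqref{eq:girs} with $y_0=0$ and $y_t=\varepsilon\mathbf e$, where $\mathbf e$ is a unit vector. Under $\cE\cdot\Prob$ the point $X_t+\varepsilon\mathbf e$ has law $\pi$. Therefore
\[
\frac{p(X_t+\varepsilon\mathbf e)}{p(X_t)}=\E[\cE\mid X_t].
\]
Put $\xi_\varepsilon=\varepsilon^{-1}\sum_j\langle u_j,Z_j\rangle$. Since $\sum_j|u_j|^2\lesssim\varepsilon^2$, we have $\E[\rme^{c\xi_\varepsilon^2}\mid X_0]\le2$. For the same reason, $(\cE-1)/\varepsilon+\xi_\varepsilon\to0$ in every $\mathrm L^q$, $q<\infty$, as $\varepsilon\to0$. Jensen's inequality and Fatou's lemma give
\[
\|\varphi\,\partial_{\mathbf e}\log p\|_2^2\le\liminf_{\varepsilon\to0}\E[\varphi(X_t)^2\xi_\varepsilon^2],\qquad\|\partial_{\mathbf e}\log p\|_q\lesssim\sqrt q\quad(q\ge2).
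\]
Conditionally on $X_0=x$, the entropy inequality gives
\[
c\,\E_x[\varphi(X_t)^2\xi_\varepsilon^2]\le\mathsf{Ent}_x[\varphi(X_t)^2]+\E_x[\varphi(X_t)^2]\log2.
\]
Together with \eqref{eq:local}, this proves (i).

Next, $(\int|\nabla p^{1/q}|^q\rmd x)^{1/q}=q^{-1}\|\nabla\log p\|_q\lesssim q^{-1/2}$. The constant in Morrey's inequality is bounded uniformly for $q\ge2d$. For such $q$,
\begin{equation}\label{eq:morrey}
|p(x)^{1/q}-p(y)^{1/q}|\lesssim q^{-1/2}|x-y|^{1-d/q}.
\end{equation}
By Lemma~\ref{lem:erg}(i) there is a point $x$ with $|x|\lesssim1$ and $p(x)\gtrsim1$. For a large constant $q$ we have $p(x)^{1/q}\ge1/2$, and \eqref{eq:morrey} gives $p^{1/q}\ge1/4$ on $[0,1]^d$. This proves (ii).

For (iii), take $q=\log T$ and let $x$ maximize $p$ on the closure of $D$. Then $p(x)\ge1/T$, so $p(x)^{1/q}\ge1/\rme$. For $y\in D$ the right side of \eqref{eq:morrey} is $O(1/q)$. Hence $p(y)\ge(1-C/q)^qp(x)\gtrsim p(x)$.
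\end{proof}

\end{document}
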